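\documentclass[reqno,12pt]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title[Non-Hermitian perturbations of arbitrary rank]{Non-Hermitian perturbations of arbitrary rank:\\ positive eigenvalue densities for every $\beta>0$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We extend the eigenvalue interaction of rank one non-Hermitian perturbations of $\beta$-ensembles to every rank $r$ and every $\beta>0$. The extension is characterized by a Plancherel identity for the Dunkl transform. We compute it from a linear differential equation and prove that it is positive. For $\beta=1,2,4$ it gives the eigenvalue densities of $H+i\Gamma$ with $H$ Gaussian and of $(I+i\Gamma)H$ with $H$ Wishart, for specified laws of an independent $\Gamma\ge0$, and of circular ensembles with $r$ rows and columns removed.
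\end{abstract}
\maketitle

\section{Introduction}

Let $H$ be an $n\times n$ matrix from a classical Hermitian ensemble with Dyson index $\beta$, and let $\Gamma\ge0$ have rank $r$. The additive perturbation
\begin{equation}\label{add}
H+i\Gamma
\end{equation}
describes a chaotic system with $r$ open channels, see the review \cite{FS}. Its multiplicative counterpart
\begin{equation}\label{mult}
(I_n+i\Gamma)H
\end{equation}
was introduced by O'Rourke--Wood \cite{OW}.

The case $r=1$ is solved for every $\beta>0$. Following \cite{Ul,SZ,SS}, Kozhan \cite{Ko} found the joint eigenvalue density of \eqref{add}, Alpan--Kozhan \cite{AK} found that of \eqref{mult}, and Killip--Kozhan \cite{KK} treated truncated circular ensembles. In half-plane coordinates these densities share the factor
\begin{equation}\label{rankone}
\prod_{j,m=1}^n|z_j-\bar z_m|^{\beta/2-1}\prod_{j<m}|z_j-z_m|^2,
\end{equation}
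which takes over the role of the Vandermonde factor of the Hermitian theory. For $r\ge2$, joint densities at $\beta=2$ are given in \cite{FK,ZS}, and the limiting one-point density at $\beta=1$ in \cite{SFT}. Alpan--Kozhan leave the case $r\ge2$ open and ask whether its density is elementary.

For general $\beta$ even the existence of a rank $r$ ensemble is in question, because the tridiagonal models of \cite{DE} have only one distinguished vector. As for sums of Hermitian $\beta$-matrices \cite{GM}, one can continue a matrix identity in $\beta$ and so prescribe the integrals of test functions. The difficulty is to show that they come from a positive measure.

Our main result, Theorem~\ref{main}, is that they do, for all $\beta>0$, $n$ and $r$. It gives a formula for the function that replaces \eqref{rankone}. Gaussian, Laguerre and circular versions follow in Theorems~\ref{Gauss}, \ref{Lag} and~\ref{circ}. The last of these is a probability density on the polydisc for which the Jack polynomials are orthogonal. Theorem~\ref{elem} addresses the question of \cite{AK}: in the Laguerre and circular cases the new factor is an elementary product when $\beta=2/(r+1)$, while for $\beta=1$, $n=r=2$ it contains an elliptic integral. Section~\ref{classical} identifies all these densities with those of random matrices when $\beta=1,2,4$.

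For the proofs, we place the eigenvalues and their mirror images in the Knizhnik--Zamolodchikov (KZ) system for $\mathfrak{gl}_r$ \cite{KZ,FMTV}. The key observation is that when all eigenvalues are raised at the same speed, this system has the completely positive form of a Lindblad equation \cite{Li}. Positivity is therefore carried from the real axis into the half-plane. The use of mirror images comes from boundary conformal field theory \cite{Ca}, and the relation between KZ and Calogero systems from \cite{Ma}. For $\beta=1,2,4$ our Plancherel and orthogonality identities belong to classical analysis on symmetric domains \cite{RV,FaKo}. Calogero equations were recently used in \cite{XCR} for the eigenvalues of complex symmetric and self-dual Gaussian matrices.

The results have three limitations. For $r\ge2$ and $\beta\ne1,2,4$ we construct eigenvalue laws, but no matrix model. The law of $\Gamma$ is only partly free: the $r$ channel strengths have an arbitrary density in Theorem~\ref{Gauss}, and a weight on the total angle (below $\pi/2$) can be chosen in Theorem~\ref{Lag}, while the remaining randomness is prescribed. In particular, we do not prove positivity for a deterministic $\Gamma$ at general $\beta$. Finally, we treat \eqref{mult} for Laguerre ensembles only.

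\section{Gaussian ensembles}

\subsection{The Dunkl transform}\label{dunkl}
Fix $\beta>0$ and integers $n,r\ge1$, and put
\[
k=\beta/2,\qquad d=n+kn(n-1),\qquad \nu=1+k(n+r-1).
\]
We write $z_j=x_j+iy_j$, $d^2z=\prod_j dx_jdy_j$, $\Omega=(0,\infty)^n$ and $\one=(1,\dots,1)$. The open upper half-plane is $\C_+$. Let $\Delta(z)=\prod_{j<m}(z_j-z_m)$, let $d\omega(\xi)=|\Delta(\xi)|^\beta d\xi$ on $\R^n$, and let
\[
g=\int e^{-|\xi|^2/2}d\omega(\xi)=(2\pi)^{n/2}\prod_{j=1}^n\frac{\Gamma(1+jk)}{\Gamma(1+k)}.
\]

The Dunkl operators are
\[
D_j\varphi=\frac{\partial\varphi}{\partial\xi_j}+k\sum_{m\ne j}\frac{\varphi-s_{jm}\varphi}{\xi_j-\xi_m},
\]
where $s_{jm}$ exchanges $\xi_j$ and $\xi_m$. We use the following facts \cite{dJ1,Ro1,Ro2}. The Dunkl kernel $\cE(z,\xi)$ is the entire solution of $D_j\cE(z,\cdot)=z_j\cE(z,\cdot)$, $\cE(z,0)=1$. It satisfies $\cE(z,\xi)=\cE(\xi,z)$ and $\cE(tz,\xi)=\cE(z,t\xi)$, and is invariant under simultaneous permutations. For real $\xi$, it is the average of $e^{\sum z_j\eta_j}$ over a probability measure, depending only on $\xi$, on the convex hull of the permutations of $\xi$. Set
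\[
f_\varphi(z)=\int\cE(iz,\xi)\varphi(\xi)\,d\omega(\xi).
\]
The map $\varphi\mapsto f_\varphi|_{\R^n}$ is an automorphism of the Schwartz space. It multiplies the norm of $L^2(\omega)$ by $g$, sends $e^{-|\xi|^2/2}$ to $ge^{-\sum z_j^2/2}$, and satisfies
\begin{equation}\label{inter}
D_jf_\varphi=f_{i\xi_j\varphi},\qquad z_jf_\varphi=f_{iD_j\varphi}.
\end{equation}
For $\xi\in\Omega$ we have $|\cE(iz,\xi)|\le e^{-(\min y_j)\sum\xi_j}$. Together with \eqref{inter} and Cauchy's estimates, this shows that for $\varphi\in C_c^\infty(\Omega)$ the function $f_\varphi$ and its derivatives decay faster than any power on $\overline{\C}_+^{\,n}$.

Let $C_\kappa$ be the Jack polynomials with parameter $2/\beta$, normalized by $\sum_{|\kappa|=p}C_\kappa=(\sum\xi_j)^p$. Let $(\nu)_\kappa=\prod_j(\nu-k(j-1))_{\kappa_j}$. For $\varphi=C_\kappa(\xi)\prod_j\xi_j^{kr}e^{-\xi_j}$ on $\Omega$ one has \cite{BF2,BR}
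\begin{equation}\label{laplace}
f_\varphi(z)=\gamma\,(\nu)_\kappa\,C_\kappa\Big(\frac1{1-iz_1},\dots,\frac1{1-iz_n}\Big)\prod_j(1-iz_j)^{-\nu},\qquad z\in\C_+^n,
\end{equation}
where $\gamma>0$ does not depend on $\kappa$.

For $\mu\in[0,\infty)^r$ define
\[
\Phi_\mu(\xi)=\prod_{j=1}^n\prod_{a=1}^r(\xi_j+\mu_a)^{-k}.
\]
Suppose for a moment that $\beta=1,2,4$, and let $W$ be an $n\times r$ matrix with columns $w_a$. Let $\mathfrak m$ be the image of $e^{-2\sum\mu_a|w_a|^2}dH\,dW$ under the map to the eigenvalues of $H+iWW^*$. As we recall in Section~\ref{flat}, the ordinary Plancherel theorem gives a constant $c>0$ such that
\begin{equation}\label{planch}
\int_{\C_+^n}|f_\varphi|^2\,d\mathfrak m=c\int_\Omega|\varphi|^2\,\Phi_\mu\,d\omega
\qquad\text{for all symmetric }\varphi\in C_c^\infty(\Omega).
\end{equation}
Both sides make sense for every $\beta>0$. We take \eqref{planch} as the defining property of the rank $r$ eigenvalue measure.

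\subsection{Rank $r$ perturbation of $\mathrm{G\beta E}_n$}
Let $V=\C^r$, with matrix units $E_{ab}$, and identify $\mu$ with a diagonal matrix. For a matrix $A$ on $V$, let $A^{(j)}$ be its action on the $j$th factor of $V^{\otimes n}$. For an operator $X$ on $V^{\otimes n}$ put
\[
T_{jm}X=\sum_{a,b}E_{ab}^{(j)}\,X\,E_{ba}^{(m)}.
\]
For $\sigma\in S_n$, let $[X]_\sigma$ be the linear functional of $X$ given by
\begin{equation}\label{bracket}
\big[(v_1\otimes\dots\otimes v_n)(u_1\otimes\dots\otimes u_n)^*\big]_\sigma=\prod_j u_{\sigma(j)}^*v_j.
\end{equation}
Thus $[X]_\sigma$ is the trace of $X$ times a permutation operator.

Let $z_1,\dots,z_n\in\C_+$ be distinct. Call $j$ \emph{active} at time $s$ if $y_j+s>0$, and let a prime restrict a sum to active indices. Consider
\begin{equation}\label{ode}
\frac{d\Theta}{ds}={\sum_j}'\Big(\frac{k(T_{jj}-r)\Theta}{y_j+s}-\mu^{(j)}\Theta-\Theta\mu^{(j)}\Big)
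+{\sum_{j\ne m}}'\frac{2ik\,T_{jm}\Theta}{z_j-\bar z_m+2is},
\end{equation}
with $\Theta(s)=I$ for $s\le-\max y_j$. We shall see that there is exactly one continuous solution. Define
\begin{equation}\label{rho}
\begin{gathered}
\Psi=\Theta(0)\prod_jy_j^{kr},\qquad K_{jm}=\frac{i}{z_j-\bar z_m},\\
\rho_\mu(z)=|\Delta(z)|^\beta\sum_{\sigma\in S_n}\sgn\sigma\,[\Psi]_\sigma\prod_jK_{j\sigma(j)}.
\end{gathered}
\end{equation}

\begin{theorem}\label{main}
Let $\beta>0$, $n,r\ge1$ and $\mu\in[0,\infty)^r$.
\begin{itemize}
\item[(a)] On configurations of distinct points of $\C_+$, the function $\rho_\mu$ is symmetric, real-analytic and strictly positive. Moreover,
\[
\rho_\mu(z)=\int e^{-2\langle\mu,l\rangle}\rho(z,dl)
\]
for a positive measure $\rho(z,\cdot)$ on $\{l\in[0,\infty)^r:\sum l_a=\sum y_j\}$ that does not depend on $\mu$.
\item[(b)] The measure $\rho_\mu\,d^2z$ satisfies \eqref{planch} with $c=g^2c_1^n$, where $c_1=2^{-kr-1}r\,\Gamma(kr)$.
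\item[(c)] It is the only symmetric positive measure on $\C_+^n$ that does so.
\end{itemize}
\end{theorem}

Let $J(\xi)=\mathbb E\,e^{\langle\xi,t\rangle}$, where $t\in\R^n$ has the Dirichlet law with parameters $(k,\dots,k)$. Put
\[
\mathcal Z(l)=\frac1g\int e^{-|\xi|^2/2}\prod_{a=1}^rJ(l_a\xi)\,d\omega(\xi).
\]

\begin{theorem}\label{Gauss}
Let $\beta>0$ and let $F$ be a probability density on $(0,\infty)^r$. Then
\begin{equation}\label{gaussdens}
\frac{\Gamma(kn)^r}{g\,(r\Gamma(kr)/2)^n}\;e^{-\frac12\Re\sum z_j^2}\int\frac{F(l)}{\mathcal Z(l)}\prod_{a=1}^rl_a^{1-kn}\;\rho(z,dl)
\end{equation}
is a probability density on $\C_+^n$.

For $\beta=1,2,4$ it is the joint eigenvalue density of $H+i\Gamma$. Here $H$ has density proportional to $e^{-\tr H^2/2}$, and $\Gamma=\sum_al_av_av_a^*$ is independent of $H$. The vector $l$ has density $F$, and given $l$, the unit vectors $v_1,\dots,v_r$ have density $e^{\tr\Gamma^2/2}/\mathcal Z(l)$ with respect to independent uniform vectors.
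\end{theorem}

\begin{remarks}
1. For $r=1$, equation \eqref{ode} is scalar and gives
\[
\Theta(0)=e^{-2\mu\sum y_j}\prod_{j<m}\frac{|z_j-\bar z_m|^\beta}{|z_j-z_m|^\beta}.
\]
By Cauchy's determinant formula, $2^{kn}\rho_0$ equals \eqref{rankone}. Thus \eqref{gaussdens} reduces to the density of \cite{Ko} for every $\beta$.

2. The terms of \eqref{rho} are complex in general. Only their sum is positive.

3. The two theorems are proved in Sections~\ref{pfmain} and~\ref{pfGauss}. All assertions about $\beta=1,2,4$ are proved in Section~\ref{classical}.
\end{remarks}

\subsection{The KZ system}
Write $\partial_j=\partial/\partial z_j$ and $\bar\partial_j=\partial/\partial\bar z_j$, and let $P_{jm}$ exchange two factors of $V^{\otimes n}$. Consider
\begin{equation}\label{KZ}
\begin{aligned}
\partial_j\Psi&=i\mu^{(j)}\Psi+k\sum_m\frac{T_{jm}\Psi}{z_j-\bar z_m}-k\sum_{m\ne j}\frac{P_{jm}\Psi}{z_j-z_m},\\
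\bar\partial_j\Psi&=-i\Psi\mu^{(j)}+k\sum_m\frac{T_{mj}\Psi}{\bar z_j-z_m}-k\sum_{m\ne j}\frac{\Psi P_{jm}}{\bar z_j-\bar z_m}.
\end{aligned}
\end{equation}
This is the rational KZ system with a constant Cartan term, with $V$ at each $z_j$ and $V^*$ at each $\bar z_j$. Indeed, the tensor $\sum E_{ab}\otimes E_{ba}$ acts by permutation on two factors of the same kind, and by $-T_{jm}$ on a mixed pair. The system is flat for all $k$ and $\mu$, see \cite{FMTV}.

Note that $T_{jj}X=I_j\otimes\tr_jX$, where $I_j$ is the identity and $\tr_j$ the partial trace in the $j$th factor. So $T_{jj}/r$ is an orthogonal projection for the Hilbert--Schmidt product.

Let $\mathcal M_n$ be the set of $n$-tuples of distinct points of the closed upper half-plane.

\begin{lemma}\label{exist}
Set $\Theta_0=1$. There are unique functions $\Theta_n$, real-analytic on $\mathcal M_n$ up to the boundary, such that $\Theta_n\prod_jy_j^{kr}$ solves \eqref{KZ} in the interior and
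\begin{equation}\label{bc}
\Theta_n(z)=I_j\otimes\Theta_{n-1}\big((z_m)_{m\ne j}\big)\qquad\text{when }y_j=0.
\end{equation}
They are equivariant under relabelling of the points.
\end{lemma}

\begin{proof}
In real coordinates, the system for $\Theta_n$ has the form
\begin{equation}\label{fuchs}
\partial_{x_j}\Theta_n=A_j\Theta_n,\qquad y_j\partial_{y_j}\Theta_n=\big(k(T_{jj}-r)+y_jA_j'\big)\Theta_n.
\end{equation}
The operators $A_j,A_j'$ are analytic near $\mathcal M_n$, since $z_j\ne\bar z_m$ there for $j\ne m$. The eigenvalues of $k(T_{jj}-r)$ lie in $\{0,-kr\}$, so none is a positive integer. By the Frobenius method with parameters, an analytic solution of the $y_j$-equation is determined by its values on $y_j=0$. Any analytic values in $\ker(T_{jj}-r)$ can be prescribed.

We argue by induction on $n$. Near a point with $y_j=0$, solve the $y_j$-equation with the data \eqref{bc}. If $X=I_j\otimes X'$ and $m\ne j$, then
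\[
T_{mj}X=P_{jm}X,\qquad T_{jm}X=XP_{jm},\qquad\mu^{(j)}X=X\mu^{(j)}.
\]
Hence, on $z_j=\bar z_j$, the terms involving the index $j$ cancel in all the other equations of \eqref{fuchs}. By induction those equations hold on $y_j=0$. By flatness, the error in each of them is an analytic solution of the $y_j$-equation. It vanishes on $y_j=0$, and so vanishes identically.

At a corner $y_j=y_m=0$, the solutions constructed from $j$ and from $m$ both equal $I_j\otimes I_m\otimes\Theta_{n-2}$ on $\{y_j=y_m=0\}$. They coincide by uniqueness, applied first in $y_m$ on the face $y_j=0$ and then in $y_j$. The local solutions along the boundary are therefore consistent.

Every interior configuration lies on exactly one ray $z^0+is\one$, $s>0$, with $z^0$ on the boundary, and $z^0$ depends continuously on it. Continuation along these rays gives a global solution, again by flatness. Uniqueness follows from the construction, and it implies equivariance.
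\end{proof}

Apply $i\sum_j(\partial_j-\bar\partial_j)$ to a solution of \eqref{KZ}. The terms with $P_{jm}$ cancel in pairs. It follows that the function of Lemma~\ref{exist}, evaluated at the active points $z_j+is$ and tensored with the identity on the inactive factors, is a continuous solution of \eqref{ode}.

The first sum in \eqref{ode} is a negative semidefinite operator applied to $\Theta$. The coefficients of the second sum are bounded by $2k/|z_j-z_m|$. Hence the forward propagators of \eqref{ode} are uniformly bounded on the relevant time interval, and the continuous solution is unique. In particular, the function $\Psi$ in \eqref{rho} solves \eqref{KZ}.

\subsection{Positivity}
The matrix $K$ is the Gram matrix of the linearly independent functions $h_j(t)=e^{iz_jt}$ in $L^2(0,\infty)$. We use this fact twice.

\begin{lemma}\label{pos}
Theorem~\ref{main}(a) holds. Moreover, $\Psi\ge0$ and
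\begin{equation}\label{bound}
|\Delta(z)|^\beta\tr\Psi\le r^n\prod_jy_j^{kr}e^{-2y_j\min\mu_a}\prod_{j<m}|z_j-\bar z_m|^\beta.
\end{equation}
\end{lemma}

\begin{proof}
Switch off the right side of \eqref{ode} on the intervals $[-y_j,-y_j+\varepsilon]$. Since $\Theta$ is continuous and the propagators are bounded, the resulting solution tends to $\Theta$ as $\varepsilon\to0$. The modified equation has bounded, piecewise continuous coefficients. By the product formula, $\Theta(0)$ is thus a limit of finite compositions, applied to $I$, of multiplications by positive scalars independent of $\mu$ and of the maps
\[
X\mapsto X+2k\tau{\sum_{j,m}}'K_{jm}(z+is\one)\,T_{jm}X,\qquad X\mapsto e^{-\tau M}Xe^{-\tau M}.
\]
Here $\tau>0$ is a time step, $M=\sum_a\mu_aN_a$ and $N_a=\sum_j'E_{aa}^{(j)}$.

Factor the positive definite matrix in the first map as $K_{jm}=\sum_qb_{jq}\bar b_{mq}$. Then
\[
{\sum_{j,m}}'K_{jm}T_{jm}X=\sum_{q,a,b}L_{qab}XL_{qab}^*,\qquad L_{qab}={\sum_j}'b_{jq}E_{ab}^{(j)}.
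\]
So the first map preserves positive semidefiniteness.

Both maps commute with conjugation by $e^{itN_a}$ and leave the inactive factors untouched. At each step the current operator therefore commutes with all the current $N_a$. On a joint eigenspace of $N=(N_1,\dots,N_r)$, the second map multiplies by $e^{-2\tau\langle\mu,N\rangle}$. Each composition is consequently a finite sum
\[
\sum_le^{-2\langle\mu,l\rangle}X_l,\qquad l\in[0,\infty)^r,
\]
with $X_l\ge0$ independent of $\mu$. The number $\sum l_a$ is the total active time of all the indices, which tends to $\sum y_j$. The total masses converge, as we see at $\mu=0$. Passing to a weak limit, we find that $\Theta(0)$ is the Laplace transform of a positive operator-valued measure on the simplex in (a).

Next let $X=vv^*$ with $v\in V^{\otimes n}$. Regard $v\otimes h_1\otimes\dots\otimes h_n$ as an element of $(V\otimes L^2)^{\otimes n}$, and let $\Pi$ be the projection onto antisymmetric tensors. Then
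\[
\sum_\sigma\sgn\sigma\,[X]_\sigma\prod_jK_{j\sigma(j)}=n!\,\big\|\Pi(v\otimes h_1\otimes\dots\otimes h_n)\big\|^2.
\]
This is strictly positive for $v\ne0$, because the $h_j$ are linearly independent. Also $\Psi$ never vanishes, being a nonzero solution of a linear first order system on a connected set. Together with Lemma~\ref{exist}, this proves (a).

Finally, take the trace of \eqref{ode}. We have $\tr(T_{jj}-r)\Theta=0$. For $j\ne m$, the number $\tr T_{jm}\Theta=\tr P_{jm}\Theta$ is real and at most $\tr\Theta$. Therefore
\[
\frac d{ds}\log\tr\Theta\le-2{\sum_j}'\min_a\mu_a+\beta{\sum_{j<m}}'\frac d{ds}\log|z_j-\bar z_m+2is|,
\]
where we used that the last derivatives are nonnegative. When the later of $j,m$ becomes active, $|z_j-\bar z_m+2is|=|z_j-z_m|$. Integration gives \eqref{bound}.
\end{proof}

\subsection{Integration by parts}
Put
\begin{align*}
\psi_\sigma&=|\Delta|^\beta\sgn\sigma\,[\Psi]_\sigma\prod_mK_{m\sigma(m)},&
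\chi_\sigma^{j,a}&=|\Delta|^\beta\sgn\sigma\,[E_{aa}^{(j)}\Psi]_\sigma\prod_{m\ne j}K_{m\sigma(m)}.
\end{align*}
Then
\begin{equation}\label{sums}
\sum_\sigma\psi_\sigma=\rho_\mu,\qquad\sum_a\chi_\sigma^{j,a}=-i(z_j-\bar z_{\sigma(j)})\psi_\sigma.
\end{equation}
Since $\Psi\ge0$, both brackets are at most $\tr\Psi$ in modulus. Also $|K_{jm}|\le1/y_j$. So \eqref{bound} gives
\begin{equation}\label{bound2}
|\psi_\sigma|+y_j^{-1}|\chi_\sigma^{j,a}|\le C(1+|z|)^{kn(n-1)}\prod_my_m^{kr-1}e^{-2y_m\min\mu_b},
\end{equation}
with $C$ independent of $\mu$.

\begin{lemma}\label{diff}
Writing $\sigma_{jm}=\sigma\circ(j\,m)$, we have
\begin{equation}\label{star}
\partial_j\chi_\sigma^{j,a}=i\mu_a\chi_\sigma^{j,a}-ik\psi_\sigma+k\sum_{m\ne j}\frac{\chi_\sigma^{j,a}+\chi_{\sigma_{jm}}^{m,a}}{z_j-z_m}.
\end{equation}
\end{lemma}

\begin{proof}
Let $E=E_{aa}$ and $m\ne j$. Evaluation on the operators in \eqref{bracket} shows that
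\[
[E^{(j)}T_{j\sigma(j)}\Psi]_\sigma=[\Psi]_\sigma,\qquad
[E^{(j)}T_{j\sigma(m)}\Psi]_\sigma=[E^{(j)}P_{jm}\Psi]_\sigma=[E^{(m)}\Psi]_{\sigma_{jm}}.
\]
Moreover,
\[
\frac1{z_j-\bar z_{\sigma(m)}}-\frac1{z_j-z_m}=-\frac{K_{j\sigma(m)}}{K_{m\sigma(m)}}\,\frac1{z_j-z_m}.
\]
Hence \eqref{KZ} gives
\[
\partial_j[E^{(j)}\Psi]_\sigma=i\mu_a[E^{(j)}\Psi]_\sigma-ikK_{j\sigma(j)}[\Psi]_\sigma-k\sum_{m\ne j}\frac{K_{j\sigma(m)}}{K_{m\sigma(m)}}\frac{[E^{(m)}\Psi]_{\sigma_{jm}}}{z_j-z_m}.
\]
Multiply by $|\Delta|^\beta\sgn\sigma\prod_{m\ne j}K_{m\sigma(m)}$. The product over $m$ is annihilated by $\partial_j$, while $\partial_j\log|\Delta|^\beta=k\sum_{m\ne j}(z_j-z_m)^{-1}$. This proves \eqref{star}.
\end{proof}

Write $z_\sigma=(z_{\sigma(1)},\dots,z_{\sigma(n)})$. For $\varphi,\phi\in C_c^\infty(\Omega)$, not necessarily symmetric, define
\[
B(\varphi,\phi)=\sum_\sigma\int_{\C_+^n}\psi_\sigma(z)f_\varphi(z)\overline{f_\phi(z_\sigma)}\,d^2z.
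\]
For symmetric $\varphi$ we have $B(\varphi,\varphi)=\int|f_\varphi|^2\rho_\mu\,d^2z$.

\begin{lemma}\label{rel}
For every $j$,
\begin{align}
B(\xi_j\varphi,\phi)&=B(\varphi,\xi_j\phi),\label{R1}\\
B(D_j\varphi,\phi)+B(\varphi,D_j\phi)&=\sum_aB\Big(\frac{k\varphi}{\xi_j+\mu_a},\phi\Big).\label{R2}
\end{align}
\end{lemma}

\begin{proof}
Define $B^{j,a}$ like $B$, with $\chi_\sigma^{j,a}$ in place of $\psi_\sigma$. All these integrals converge absolutely by \eqref{bound2}. They still do if $\chi_\sigma^{j,a}$ is divided by $z_j-z_m$, as we see by integrating over $z_j$ first.

Since $\Psi$ is Hermitian, $\overline{\psi_\sigma}=\psi_{\sigma^{-1}}$ and $\overline{\chi_\sigma^{j,a}}=\chi_{\sigma^{-1}}^{\sigma(j),a}$. The substitution $z'=z_\sigma$ and equivariance then show that $B$ and $B^{j,a}$ are Hermitian forms.

Multiply \eqref{star} by $f_\varphi(z)\overline{f_\phi(z_\sigma)}$ and integrate. With the other points fixed and distinct in $\C_+$, the function $z_j\mapsto\chi_\sigma^{j,a}$ is bounded near each $z_m$ and tends to zero at the real axis. So integration by parts in $z_j$ produces no boundary terms, and the derivative falls on $f_\varphi$ only.

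In the term containing $\chi_{\sigma_{jm}}^{m,a}$, exchange $z_j$ and $z_m$ and replace $\sigma$ by $(j\,m)\circ\sigma$. Its integrand becomes
\[
-k\,\chi_\sigma^{j,a}\,\frac{s_{jm}f_\varphi(z)}{z_j-z_m}\,\overline{f_\phi(z_\sigma)}.
\]
Summing over $\sigma$, we obtain
\[
\sum_\sigma\int\chi_\sigma^{j,a}\,\big((D_j+i\mu_a)f_\varphi\big)(z)\,\overline{f_\phi(z_\sigma)}\,d^2z=ikB(\varphi,\phi).
\]
By \eqref{inter} and Hermitian symmetry, this says that
\begin{equation}\label{key}
B^{j,a}\big((\xi_j+\mu_a)\varphi,\phi\big)=kB(\varphi,\phi)=B^{j,a}\big(\varphi,(\xi_j+\mu_a)\phi\big).
\end{equation}
Evaluating $B^{j,a}((\xi_j+\mu_a)\varphi,(\xi_j+\mu_a)\phi)$ in both ways gives \eqref{R1}. By \eqref{sums} and \eqref{inter}, the left side of \eqref{R2} equals $\sum_aB^{j,a}(\varphi,\phi)$. Now \eqref{key} gives \eqref{R2}.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{pfmain}
Part (a) is in Lemma~\ref{pos}. We first prove (b) with an unspecified constant.

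For test functions supported in a fixed compact set, $B$ is continuous in some $C^N$ norm, by \eqref{inter} and \eqref{bound2}. Polynomial approximation and \eqref{R1} give $B(h\varphi,\phi)=B(\varphi,\bar h\phi)$ for all smooth $h$. Thus
\[
S(\varphi)=B(\varphi/\Phi_\mu,\eta),\qquad\eta=1\text{ near }\supp\varphi,
\]
is a distribution on $\Omega$ that does not depend on the cutoff $\eta$, and $B(\varphi,\phi)=S(\Phi_\mu\varphi\bar\phi)$.

Since $\Phi_\mu$ is symmetric,
\[
D_j(\varphi/\Phi_\mu)=\frac{D_j\varphi}{\Phi_\mu}+\sum_a\frac{k}{\xi_j+\mu_a}\,\frac{\varphi}{\Phi_\mu}.
\]
Apply \eqref{R2} to $\varphi/\Phi_\mu$ and a symmetric cutoff $\eta$. This gives $S(D_j\varphi)=0$ for all $j$ and $\varphi$. We need $S$ only on symmetric functions, and averaging over $S_n$ preserves these equations. So we may assume that $S$ is symmetric.

We have
\[
\sum_jD_j\big((\xi_j-1)\varphi\big)=n\varphi+\sum_j(\xi_j-1)\frac{\partial\varphi}{\partial\xi_j}+k\sum_{j<m}(\varphi+s_{jm}\varphi).
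\]
Hence $t^{-d}S(\varphi_t)$ is constant for $0<t\le1$, where $\varphi_t(\xi)=\varphi(\one+(\xi-\one)/t)$. The same expression with small $t$ extends $S$ to a distribution on $\R^n$. This extension is homogeneous about $\one$, hence tempered, and it still annihilates every $D_j\varphi$.

If $\varphi$ is a Schwartz function with $f_\varphi(0)=\int\varphi\,d\omega=0$, then $f_\varphi=\sum x_jf_j$ with Schwartz functions $f_j$. By \eqref{inter}, $\varphi=\sum D_j\varphi_j$ with Schwartz functions $\varphi_j$, so $S(\varphi)=0$. Thus $S=c(\mu)\omega$, which proves \eqref{planch} with a constant $c(\mu)$.

We now compute the constant. Write $\rho^{[1]}_\mu(y)$ for the density when $n=1$. It does not depend on $x$, and $\rho^{[1]}_\mu(y)\sim\frac r2y^{kr-1}$ as $y\to0$. For $n=1$, \eqref{planch} says that its Laplace transform is a multiple of $\Phi_\mu$. Letting $\xi\to\infty$ identifies the multiple:
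\begin{equation}\label{n1}
\int_0^\infty\rho^{[1]}_\mu(y)e^{-2\xi y}dy=c_1\prod_a(\xi+\mu_a)^{-k}.
\end{equation}

For general $n$, suppose that all $\mu_a>0$. The operator $\Theta(0)$ is unchanged under $(z,\mu)\mapsto(z/t,t\mu)$. Rescaling \eqref{planch} therefore gives $c(t\mu)=c(\mu)$. At the configuration $tx+iy$, with distinct $x_j$, the coefficients of the second sum in \eqref{ode} are $O(1/t)$. By Duhamel's formula, $\Theta(0)$ tends to the tensor product of the one-point solutions as $t\to\infty$. Only $\sigma=\mathrm{id}$ survives in \eqref{rho}, and so
\[
t^{n(kr-1)}\rho_{t\mu}(x+iy/t)\longrightarrow|\Delta(x)|^\beta\prod_j\rho^{[1]}_\mu(y_j).
\]
Multiply \eqref{planch} for $t\mu$ by $t^{nkr}$ and let $t\to\infty$. Dominated convergence applies by \eqref{bound2}. Using \eqref{n1} as $\xi\to0$, we get
\[
c_1^n\,\|f_\varphi\|^2_{L^2(\omega)}=c(\mu)\,\|\varphi\|^2_{L^2(\omega)}.
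\]
Hence $c(\mu)=g^2c_1^n$. The case where some $\mu_a$ vanish follows from (a) by monotone convergence. This proves (b).

For (c), let $\mathfrak m$ satisfy \eqref{planch}. By Cauchy--Schwarz and the bound on $\cE$, the map $\varphi\mapsto f_\varphi(z)$ is continuous on $L^2(\Omega,\Phi_\mu\omega)$ for each $z\in\C_+^n$. So \eqref{planch} and its polarization extend to all symmetric functions in that space, which contains the functions used in \eqref{laplace}. It follows that $\prod_j|1-iz_j|^{-2\nu}d\mathfrak m$ is a finite measure, and that \eqref{planch} determines the integral of $p(u)\overline{q(u)}$ against it. Here $p,q$ are any symmetric polynomials in
\begin{equation}\label{cayley}
u_j=\frac{z_j-i}{z_j+i}=1-\frac2{1-iz_j}.
\end{equation}
By Stone--Weierstrass, these products span a dense subspace of the continuous symmetric functions on the closed polydisc. So they determine $\mathfrak m$. \qed

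\subsection{Proof of Theorem~\ref{Gauss}}\label{pfGauss}
Writing each factor of $\Phi_\mu$ as a gamma integral gives
\[
\Phi_\mu(\xi)=\int e^{-2\langle\mu,l\rangle}\prod_aJ(-2l_a\xi)\,d\pi(l),\qquad d\pi(l)=\prod_a\frac{2^{kn}l_a^{kn-1}}{\Gamma(kn)}\,dl_a.
\]
By Theorem~\ref{main} and uniqueness of Laplace transforms, for every measurable $G\ge0$,
\begin{equation}\label{fixedl}
\iint|f_\varphi(z)|^2G(l)\,\rho(z,dl)\,d^2z=g^2c_1^n\iint|\varphi(\xi)|^2G(l)\prod_aJ(-2l_a\xi)\,d\pi(l)\,d\omega(\xi).
\end{equation}
Translating $\varphi$ by $t\one$ inserts the same factor $e^{-2t\sum l_a}$ on both sides. Hence \eqref{fixedl} holds for all symmetric $\varphi\in C_c^\infty(\R^n)$.

For bounded $G$ with compact support, the identity extends to $\varphi=e^{-|\xi|^2}$ by cutting off $\varphi$. Indeed, the transforms converge pointwise and are Cauchy in the norm on the left. Monotone convergence then removes the restriction on $G$. For this $\varphi$ we have $f_\varphi=2^{-d/2}ge^{-\sum z_j^2/4}$, so
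\[
\iint e^{-\frac12\Re\sum z_j^2}G(l)\,\rho(z,dl)\,d^2z=gc_1^n\int G\,\mathcal Z\,d\pi.
\]
The choice $G=F\mathcal Z^{-1}\prod l_a^{1-kn}$ shows that \eqref{gaussdens} has integral one. It is nonnegative by Theorem~\ref{main}(a). \qed

\section{Laguerre and circular $\beta$-ensembles}

In this section $\mu=0$.

\subsection{Eigenvalue density for multiplicative perturbations}

\begin{theorem}\label{Lag}
Let $\beta>0$ and $k\alpha>-1$. Let $F\ge0$ be bounded, with compact support in $[0,\pi/2)$ and $\int F>0$. Then
\begin{equation}\label{lagdens}
F\Big(\sum_j\Arg z_j\Big)\prod_j\Big(|z_j|^{k(\alpha-r)}e^{-\Re z_j/2}\Big)\,\rho_0(z)
\end{equation}
is a positive multiple of a probability density on $\C_+^n$.

For $\beta=1,2,4$ this is the joint eigenvalue density of $(I_n+i\Gamma)H$. Here $H>0$ has the Wishart density proportional to $(\det H)^{k\alpha}e^{-\tr H/2}$, and $\Gamma=YY^*$, where the $n\times r$ matrix $Y$ is independent of $H$ with density proportional to
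\[
F(\tr\arctan\Gamma)\,\det(I_n+\Gamma^2)^{k(\alpha-r)/2}.
\]
\end{theorem}

\begin{proof}
The integral is positive by Theorem~\ref{main}(a). By \eqref{bound2}, the function \eqref{lagdens} is at most a polynomial in $|z|$ times
\[
\prod_j|z_j|^{k\alpha-1}(\sin\Arg z_j)^{kr-1}e^{-\Re z_j/2}.
\]
It is supported where all $\Arg z_j\le\theta_0$ for some $\theta_0<\pi/2$, so it is integrable. The matrix statement is proved in Section~\ref{wishart}.
\end{proof}

\begin{remark}
For $r=1$ this is the Laguerre density of \cite[Thm~3.1]{AK}, once a function of $l=\tan\sum\Arg z_j$ is absorbed into $F$. The shift of the Laguerre parameter by one that is observed there becomes a shift by $r$.
\end{remark}

\subsection{Truncations and Jack polynomials}

\begin{theorem}\label{circ}
Let $\beta>0$. The function $\rho_0(z)\prod_j|z_j+i|^{-2\nu}$ is a positive multiple of a probability density on $\C_+^n$. Under this law, the points \eqref{cayley} of the unit disc satisfy
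\begin{equation}\label{jack}
\mathbb E\Big[C_\lambda(u)\overline{C_\kappa(u)}\Big]=\delta_{\lambda\kappa}\,\frac{|\lambda|!\,C_\lambda(\one)}{(\nu)_\lambda}
\end{equation}
for all partitions $\lambda,\kappa$ with at most $n$ parts. For $\beta=1,2,4$ they are distributed as the eigenvalues of the $n\times n$ corner of a matrix from $\mathrm{COE}_{n+r}$, $\mathrm{CUE}_{n+r}$, $\mathrm{CSE}_{n+r}$, respectively.
\end{theorem}

\begin{proof}
Define the generalized binomial coefficients and Laguerre polynomials by
\[
\frac{C_\lambda(\one+x)}{C_\lambda(\one)}=\sum_\kappa\binom\lambda\kappa\frac{C_\kappa(x)}{C_\kappa(\one)},\qquad
L_\lambda(x)=\sum_\kappa\binom\lambda\kappa\frac{C_\kappa(-x)}{(\nu)_\kappa C_\kappa(\one)}.
\]
The $L_\lambda$ are orthogonal for the probability measure on $\Omega$ proportional to $\prod x_j^{kr}e^{-x_j}d\omega$. Their squared norms are $|\lambda|!/((\nu)_\lambda C_\lambda(\one))$, see \cite[Sect.~4]{BF1}. By \eqref{laplace}, the function $\varphi=L_\lambda(2\xi)\prod\xi_j^{kr}e^{-\xi_j}$ has
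\[
f_\varphi(z)=\gamma\,\frac{C_\lambda(u)}{C_\lambda(\one)}\prod_j(1-iz_j)^{-\nu}.
\]
Insert these functions into \eqref{planch}, extended as in the proof of Theorem~\ref{main}(c). The case $\lambda=\emptyset$ gives integrability, and dividing by it gives \eqref{jack}. The matrix statement is proved in Section~\ref{trunc}.
\end{proof}

\subsection{Elementary and non-elementary cases}

\begin{theorem}\label{elem}
\begin{itemize}
\item[(a)] If $\beta=2/(r+1)$, then for every $n$
\[
\rho_0(z)=(r/2)^n\prod_jy_j^{-\beta/2}\prod_{j<m}\frac{|z_j-z_m|^{2\beta}}{|z_j-\bar z_m|^\beta}.
\]
\item[(b)] If $n=2$, then for all $\beta$ and $r$
\[
\rho_0(z)=\frac{r^2}4(y_1y_2)^{kr-1}|z_1-z_2|^\beta\;{}_2F_1\Big(k,1-k;kr;-\frac{4y_1y_2}{|z_1-z_2|^2}\Big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) Summing \eqref{star} over $a$ and using \eqref{sums}, we find
\[
\partial_j\psi_\sigma=k\sum_{m\ne j}\frac{\psi_\sigma+\psi_{\sigma_{jm}}}{z_j-z_m}+\frac{(kr-1)\psi_\sigma-k\sum_{m\ne j}\psi_{\sigma_{jm}}}{z_j-\bar z_{\sigma(j)}}.
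\]
When $kr-1=-k$, summation over $\sigma$ gives
\[
\partial_j\log\rho_0=\sum_{m\ne j}\frac{2k}{z_j-z_m}-\sum_m\frac k{z_j-\bar z_m}.
\]
As $\rho_0$ is real, this gives the formula up to a constant. The constant follows from \eqref{bc} as all $y_j\to0$.

(b) While only one point is active, $\Theta=I$. Afterwards use the variable $p=4(y_1+s)(y_2+s)/|z_1-z_2|^2$. By \eqref{ode}, the functions $U=\tr\Theta$ and $Q=\tr P_{12}\Theta$ satisfy
\[
U'=\frac{kQ}{1+p},\qquad Q'=\frac{k(U-rQ)}p+\frac{krQ}{1+p},\qquad U(0)=r^2,\quad Q(0)=r.
\]
Formula \eqref{rho} reads $\rho_0=\frac14(y_1y_2)^{kr-1}|z_1-z_2|^\beta h$, where $h=U-pQ/(1+p)$ is evaluated at $s=0$. Differentiation gives
\[
(1+p)^2h'+k(1+p)h=(k+kr-1)Q.
\]
Substituting this in the equation for $Q$ yields
\[
p(1+p)h''+(kr+2p)h'+k(1-k)h=0.
\]
For $y_1\ne y_2$, Lemma~\ref{exist} shows that $h$ is analytic at $p=0$. Hence $h=r^2\,{}_2F_1(k,1-k;kr;-p)$. The case $y_1=y_2$ follows by continuity.
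\end{proof}

\begin{remarks}
1. For $\beta=1$ and $r=2$, the function in (b) is ${}_2F_1(\frac12,\frac12;1;-p)$, a complete elliptic integral. So the eigenvalue density of a rank two multiplicative perturbation of a real Wishart matrix need not be elementary.

2. In case (a), the law in Theorem~\ref{circ} is a planar log-gas with density proportional to $|\Delta(u)|^{2\beta}\prod_{j,m}|1-u_j\bar u_m|^{-\beta/2}$. Formula \eqref{jack} gives all its symmetric moments.
\end{remarks}

\section{Perturbations of the classical ensembles}\label{classical}

Let $\beta=1,2,4$, and let matrices and vectors be real, complex or quaternionic, respectively. For $\beta=4$ we use the complex representation of twice the size, in which $i$ is a scalar. Eigenvalues are then double. We count each pair once, also in traces and determinants. This is the Kramers-degenerate model, which differs from the skew-Hermitian quaternionic perturbation in \cite[Sect.~4.3]{AK}. Eigenvalues are listed in random order.

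\subsection{The image of Lebesgue measure}\label{flat}

\begin{lemma}\label{leb}
Let $H$ be Hermitian and let $W$ have columns $w_1,\dots,w_r$. The image of $dH\,dW$ under
\[
(H,W)\mapsto\big(\spec(H+iWW^*),\,(|w_a|^2)_{a=1}^r\big)
\]
is a constant multiple of $\rho(z,dl)\,d^2z$.
\end{lemma}

\begin{proof}
A real eigenvalue of $H+iWW^*$ requires an eigenvector of $H$ annihilated by $W^*$. So the spectrum lies in $\C_+$ almost everywhere.

For Hermitian $X$ and $Z$, the average of $e^{i\tr XZ}$ over the conjugacy class of $X$ is the symmetrization of $\cE(i\spec Z,\spec X)$, see \cite{dJ2}. Weyl's integration formula therefore gives, for symmetric $\varphi\in C_c^\infty(\Omega)$,
\[
f_\varphi(\spec Z)=\mathrm{const}\int e^{i\tr XZ}\varphi(\spec X)\,dX.
\]
Both sides are entire in $Z$, so this also holds for $Z=H+iWW^*$. By the Plancherel theorem,
\[
\int|f_\varphi(\spec Z)|^2dH=\mathrm{const}\int|\varphi(\spec X)|^2e^{-2\sum w_a^*Xw_a}\,dX.
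\]
Integration against $e^{-2\sum\mu_a|w_a|^2}dW$ turns the exponential into a constant times $\prod_a\det(X+\mu_a)^{-k}$. We obtain \eqref{planch} with a constant independent of $\mu$. Theorem~\ref{main} and uniqueness of Laplace transforms finish the proof.
\end{proof}

\subsection{Additive perturbations of $\mathrm{GOE}_n$, $\mathrm{GUE}_n$ and $\mathrm{GSE}_n$}
For a uniform unit vector $v$, the average of $e^{v^*Hv}$ is $J(\spec H)$. For Gaussian $H$, the average of $e^{\tr H\Gamma}$ is $e^{\tr\Gamma^2/2}$. Hence $\mathcal Z(l)$ is the average of $e^{\tr\Gamma^2/2}$ over independent uniform $v_a$, and the law in Theorem~\ref{Gauss} is correctly normalized.

Put $w_a=\sqrt{l_a}\,v_a$, so that $dw_a$ is proportional to $l_a^{kn-1}dl_a\,dv_a$. The density of $(H,W)$ is then proportional to
\[
e^{-\frac12(\tr H^2-\tr\Gamma^2)}\,\frac{F(l)}{\mathcal Z(l)}\prod_al_a^{1-kn}.
\]
Since $\tr H^2-\tr\Gamma^2=\Re\sum z_j^2$, Lemma~\ref{leb} gives \eqref{gaussdens}.

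\subsection{Multiplicative perturbations of Wishart matrices}\label{wishart}
The matrix $(I_n+i\Gamma)H$ is similar to $Z=H+iWW^*$ with $W=H^{1/2}Y$. We have
\[
dW=(\det H)^{kr}dY,\qquad|\det Z|=\det H\,\det(I_n+\Gamma^2)^{1/2}.
\]
In the setting of Theorem~\ref{Lag}, the density of $(H,W)$ is therefore proportional to
\begin{equation}\label{HW}
|\det Z|^{k(\alpha-r)}e^{-\Re\tr Z/2}\,F(\tr\arctan\Gamma)\,1_{H>0}.
\end{equation}

It remains to express the last two factors through the spectrum. Take a generic pair $(H,W)$, where $H$ has $n_-\ge0$ negative eigenvalues. Let $b_1,\dots,b_r$ be the eigenvalues of $W^*H^{-1}W$. For $t>0$ the spectrum of $H+itWW^*$ lies in $\C_+$, and its determinant is $\det H\prod_a(1+itb_a)$. Following the arguments from $t=0$ to $t=1$, we get
\[
\sum_j\Arg z_j=\pi n_-+\sum_a\arctan b_a.
\]
At most $n_-$ of the $b_a$ are negative. So this sum exceeds $\pi/2$ unless $H>0$, in which case it equals $\tr\arctan\Gamma$. The last two factors of \eqref{HW} thus equal $F(\sum\Arg z_j)$, and Lemma~\ref{leb} gives \eqref{lagdens}.

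\subsection{Truncations of $\mathrm{COE}_{n+r}$, $\mathrm{CUE}_{n+r}$ and $\mathrm{CSE}_{n+r}$}\label{trunc}
A matrix from the circular ensemble can be written as $I-2i(G+i)^{-1}$, where $G$ is Hermitian of size $n+r$ with density proportional to $|\det(G+i)|^{-2\nu}$, see \cite[Sect.~2.5]{Fo}. Split $G$ into blocks of sizes $n$ and $r$. By the Schur complement formula, the $n\times n$ corner is $I-2i(Z+i)^{-1}$, where
\[
Z=G_{11}-G_{12}(G_{22}+i)^{-1}G_{21}=H+iWW^*,\qquad W=G_{12}(I+G_{22}^2)^{-1/2},
\]
and $H$ is Hermitian. Also $\det(G+i)=\det(Z+i)\det(G_{22}+i)$. The Jacobian of $(G_{11},G_{12})\mapsto(H,W)$ depends only on $G_{22}$. Hence $(H,W)$ has density proportional to $|\det(Z+i)|^{-2\nu}$, and Lemma~\ref{leb} gives the last assertion of Theorem~\ref{circ}.

\begin{thebibliography}{99}
\bibitem{AK} G. Alpan, R. Kozhan: \emph{Multiplicative non-Hermitian perturbations of classical $\beta$-ensembles}, arXiv:2308.06627
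\bibitem{BF1} T. H. Baker, P. J. Forrester: \emph{The Calogero--Sutherland model and generalized classical polynomials}, Comm. Math. Phys. \textbf{188} (1997)
\bibitem{BF2} T. H. Baker, P. J. Forrester: \emph{Nonsymmetric Jack polynomials and integral kernels}, Duke Math. J. \textbf{95} (1998)
\bibitem{BR} D. Brennecken, M. R\"osler: \emph{The Dunkl--Laplace transform and Macdonald's hypergeometric series}, Trans. Amer. Math. Soc. \textbf{376} (2023)
\bibitem{Ca} J. L. Cardy: \emph{Conformal invariance and surface critical behavior}, Nucl. Phys. B \textbf{240} (1984)
\bibitem{DE} I. Dumitriu, A. Edelman: \emph{Matrix models for beta ensembles}, J. Math. Phys. \textbf{43} (2002)
\bibitem{FaKo} J. Faraut, A. Kor\'anyi: \emph{Function spaces and reproducing kernels on bounded symmetric domains}, J. Funct. Anal. \textbf{88} (1990)
\bibitem{FMTV} G. Felder, Y. Markov, V. Tarasov, A. Varchenko: \emph{Differential equations compatible with KZ equations}, Math. Phys. Anal. Geom. \textbf{3} (2000)
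\bibitem{Fo} P. J. Forrester: \emph{Log-gases and random matrices}, Princeton University Press (2010)
\bibitem{FK} Y. V. Fyodorov, B. A. Khoruzhenko: \emph{Systematic analytical approach to correlation functions of resonances in quantum chaotic scattering}, Phys. Rev. Lett. \textbf{83} (1999)
\bibitem{FS} Y. V. Fyodorov, D. V. Savin: \emph{Random matrix theory for chaotic wave scattering and transport}, arXiv:2606.10957
\bibitem{GM} V. Gorin, A. W. Marcus: \emph{Crystallization of random matrix orbits}, Int. Math. Res. Not. (2020)
\bibitem{dJ1} M. de Jeu: \emph{The Dunkl transform}, Invent. Math. \textbf{113} (1993)
\bibitem{dJ2} M. de Jeu: \emph{Paley--Wiener theorems for the Dunkl transform}, Trans. Amer. Math. Soc. \textbf{358} (2006)
\bibitem{KK} R. Killip, R. Kozhan: \emph{Matrix models and eigenvalue statistics for truncations of classical ensembles of random unitary matrices}, Comm. Math. Phys. \textbf{349} (2017)
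\bibitem{KZ} V. G. Knizhnik, A. B. Zamolodchikov: \emph{Current algebra and Wess--Zumino model in two dimensions}, Nucl. Phys. B \textbf{247} (1984)
\bibitem{Ko} R. Kozhan: \emph{Rank one non-Hermitian perturbations of Hermitian $\beta$-ensembles of random matrices}, J. Stat. Phys. \textbf{168} (2017)
\bibitem{Li} G. Lindblad: \emph{On the generators of quantum dynamical semigroups}, Comm. Math. Phys. \textbf{48} (1976)
\bibitem{Ma} A. Matsuo: \emph{Integrable connections related to zonal spherical functions}, Invent. Math. \textbf{110} (1992)
\bibitem{OW} S. O'Rourke, P. M. Wood: \emph{Spectra of nearly Hermitian random matrices}, Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{53} (2017)
\bibitem{Ro1} M. R\"osler: \emph{Positivity of Dunkl's intertwining operator}, Duke Math. J. \textbf{98} (1999)
\bibitem{Ro2} M. R\"osler: \emph{Dunkl operators: theory and applications}, in Lecture Notes in Math. \textbf{1817}, Springer (2003)
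\bibitem{RV} H. Rossi, M. Vergne: \emph{Analytic continuation of the holomorphic discrete series of a semi-simple Lie group}, Acta Math. \textbf{136} (1976)
\bibitem{SZ} V. V. Sokolov, V. G. Zelevinsky: \emph{Dynamics and statistics of unstable quantum states}, Nucl. Phys. A \textbf{504} (1989)
\bibitem{SFT} H.-J. Sommers, Y. V. Fyodorov, M. Titov: \emph{S-matrix poles for chaotic quantum systems as eigenvalues of complex symmetric random matrices}, J. Phys. A \textbf{32} (1999)
\bibitem{SS} H.-J. St\"ockmann, P. \v Seba: \emph{The joint energy distribution function for the Hamiltonian $H=H_0-iWW^+$ for the one-channel case}, J. Phys. A \textbf{31} (1998)
\bibitem{Ul} N. Ullah: \emph{On a generalized distribution of the poles of the unitary collision matrix}, J. Math. Phys. \textbf{10} (1969)
\bibitem{XCR} Z. Xiao, Z. Chen, S. Ryu: \emph{Exact joint eigenvalue densities of non-Hermitian random matrices are Calogero scattering states}, arXiv:2609.00164
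\bibitem{ZS} K. \.Zyczkowski, H.-J. Sommers: \emph{Truncations of random unitary matrices}, J. Phys. A \textbf{33} (2000)
\end{thebibliography}
\end{document}
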